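\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assm}{Assumption}

\def\X{{\cal X}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Id{\mathrm{Id}}
\def\vl{v_{LSTD(\lambda)}}
\def\hvl{\hat v_{LSTD(\lambda)}}

\title{A Short Proof of the Rate of Convergence of LSTD($\lambda$)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the high-probability rate of convergence that Tagorti and Scherrer (2014) established for LSTD($\lambda$) on one trajectory of a $\beta$-mixing Markov chain. We give a short proof whose only probabilistic tools are Markov's inequality and the scalar Azuma--Hoeffding inequality. After adding a telescoping term, the eligibility trace appears only as the coefficient of a martingale difference, so it never has to be truncated. The bound we obtain implies the original one, with its constants and its sample-size threshold. It also has no remainder term, saves a logarithmic factor, and is the same for all $\lambda\in[0,1]$.
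\end{abstract}

\section{Introduction}

The LSTD($\lambda$) algorithm of \citet{boyan} uses eligibility traces to fit a linear approximation of the value of a policy from a single trajectory. It converges almost surely \citep{nedic}. For $\beta$-mixing chains and $n$ samples, \citet{lazaric} bounded its error when $\lambda=0$, and \citet{ts14,ts15} proved that for every $\lambda\in(0,1)$ it approaches its limit at the rate $1/\sqrt n$, up to logarithmic factors.

The difficulty when $\lambda>0$ is that the trace depends on the whole past. Tagorti and Scherrer truncate it, show that the resulting process of sliding windows is mixing, pass to independent blocks following \citet{yu}, and apply a vector martingale inequality. To our knowledge this is the only existing route to their theorem; the same truncation length appears in its extension to random projections \citep{li}. Later analyses of TD($\lambda$) \citep{bhandari,mou} and of multi-step kernel LSTD \citep{duan} rely on a mixing time valid for all starting states, which $\beta$-mixing does not provide on an infinite state space. Our aim is to prove the full theorem by a direct argument, in which a one-line identity, Equation~\eqref{eq:key}, takes care of the trace.

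The ingredients have well-known ancestors. The identity is a conditional-expectation form of the equivalence between the forward and backward views of TD($\lambda$) \citep{sutton}. Exposing a martingale by adding a telescoping term goes back to \citet{gordin}, and underlies the Poisson equation method \citep{bmp}, which has been applied to traces \citep{tvr,haque}. The closest analysis in spirit is that of \citet{duan}, who also separate the noise into a martingale part and a Bellman residual part. We handle mixing by conditioning several steps back and applying Azuma's inequality to interleaved subsequences, as in \citet{duchi} and \citet{agarwal}. The positive definiteness used in the last step is due to \citet{tvr}. What we contribute is the combination, and the observation that its constants do not depend on $\lambda$.

Section~\ref{sec:background} recalls the algorithm. Section~\ref{sec:main} states our bound and derives the original theorem from it. The whole proof is in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} closes with some perspectives.

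\section{LSTD($\lambda$) and related background}\label{sec:background}

Let $(X_i)_{i\ge1}$ be an ergodic Markov chain on a finite or countable set $\X$, with kernel $P$ and stationary distribution $\mu>0$. We write $\|f\|_\mu^2=\sum_x\mu(x)f(x)^2$ and $D_\mu=\mathrm{diag}(\mu)$. Given a discount factor $\gamma\in(0,1)$ and a reward $r$ with $\|r\|_\infty\le R_{\max}$, the value function is $v=\sum_{k\ge0}\gamma^kP^kr$. It is bounded by $V_{\max}=R_{\max}/(1-\gamma)$.

We approximate $v$ with features $\phi_1,\dots,\phi_d$ such that $\|\phi_j\|_\infty\le L$. They form the columns of a matrix $\Phi$, and $\phi(x)=(\phi_1(x),\dots,\phi_d(x))^T$. Let $\Pi$ be the $\mu$-orthogonal projection onto their span.

\begin{assm}\label{assm:feat}
The columns of $\Phi$ are linearly independent. Equivalently, the smallest eigenvalue $\nu$ of $\Phi^TD_\mu\Phi$ is positive.
\end{assm}

Fix $\lambda\in[0,1]$ and set
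\[
\rho=\lambda\gamma,\qquad \alpha=\frac{1-\gamma}{1-\rho},\qquad Q=(\Id-\rho P)^{-1}=\sum_{k\ge0}\rho^kP^k,\qquad M=(\gamma-\rho)PQ,
\]
so that $\Id-M=Q(\Id-\gamma P)$. The kernel $P$ is non-expansive for $\|\cdot\|_\infty$, and also for $\|\cdot\|_\mu$ by Jensen's inequality and stationarity. Hence, in both norms,
\begin{equation}\label{eq:norms}
\|Q\|\le\frac1{1-\rho}\qquad\text{and}\qquad\|M\|\le\frac{\gamma-\rho}{1-\rho}=1-\alpha.
\end{equation}
In this notation the $\lambda$-Bellman operator is $T^\lambda u=Qr+Mu$. The fixed point of $\Pi T^\lambda$ is $\vl=\Phi\theta$, where $A\theta=b$ and
\[
A=\Phi^TD_\mu(\Id-M)\Phi,\qquad b=\Phi^TD_\mu Qr.
\]
The invertibility of $A$ is part of Lemma~\ref{lem:alg} below. From $X_1,\dots,X_n$, the algorithm computes the traces $z_i=\sum_{k=1}^i\rho^{i-k}\phi(X_k)$ and
\[
\hat A=\frac1{n-1}\sum_{i=1}^{n-1}z_i\big(\phi(X_i)-\gamma\phi(X_{i+1})\big)^T,\qquad
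\hat b=\frac1{n-1}\sum_{i=1}^{n-1}z_i\,r(X_i).
\]
Its output is $\hvl=\Phi\hat\theta$ with $\hat\theta=\hat A^{-1}\hat b$. We shall use two properties of the traces:
\begin{equation}\label{eq:trace}
z_{i+1}=\rho z_i+\phi(X_{i+1})\qquad\text{and}\qquad\|z_i\|_\infty\le\frac L{1-\rho}.
\end{equation}

\section{Main results}\label{sec:main}

We work under the mixing assumption of \citet{ts14}. Their rate parameter $b$ is written $b_0$ here, to distinguish it from the vector $b$.

\begin{assm}\label{assm:beta}
There are constants $\overline\beta,b_0,\kappa>0$ such that, for all $i\ge1$,
\[
\beta_i:=\sup_{t\ge1}\E\Big[\sup_{H\in\sigma(X_{t+i},X_{t+i+1},\dots)}\big|\P(H\mid X_1,\dots,X_t)-\P(H)\big|\Big]\le\overline\beta e^{-b_0i^\kappa}.
\]
\end{assm}

\begin{thm}\label{thm:main}
Suppose that $X_1\sim\mu$ and that Assumptions~\ref{assm:feat} and~\ref{assm:beta} hold. Fix $\lambda\in[0,1]$ and $\delta\in(0,1)$, and define
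\begin{gather*}
\Lambda(n,\delta)=\log\frac{8n^2}{\delta}+\log\max\{4e^2,n\overline\beta\},\qquad
I(n,\delta)=32\Lambda(n,\delta)\max\Big\{\frac{\Lambda(n,\delta)}{b_0},1\Big\}^{1/\kappa},\\
\eta_n=\frac{4dL^2}{(1-\gamma)\nu}\sqrt{\frac{I(n-1,\delta)}{n-1}}.
\end{gather*}
With probability at least $1-\delta$, simultaneously for all $n\ge2$ such that $\eta_n\le1$, the matrix $\hat A$ is invertible and
\[
\|\vl-\hvl\|_\mu\le V_{\max}\,\eta_n.
\]
\end{thm}

This contains Theorem~1 of \citet{ts14}. Indeed, for $\lambda\in(0,1)$ let $m_n=\lceil\log(n-1)/\log(1/\rho)\rceil\ge0$. Their threshold $n_0(\delta)$ is the smallest integer such that
\[
\forall n\ge n_0(\delta),\qquad
\sqrt{m_n+1}\;\eta_n+\frac{2dL^2}{(1-\gamma)\nu}\Big[\frac1{(n-1)(1-\rho)}+\frac{2m_n}{n-1}\Big]<1.
\]
Their theorem asserts that, with probability at least $1-\delta$, for all $n\ge n_0(\delta)$, $\hat A$ is invertible and
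\[
\|\vl-\hvl\|_\mu\le\sqrt{m_n+1}\;V_{\max}\,\eta_n+h(n,\delta),
\]
with a remainder $h$ of order $1/n$ up to logarithmic factors. Since $n\ge n_0(\delta)$ forces $\eta_n<1$, Theorem~\ref{thm:main} gives this assertion with $h=0$ and without the factor $\sqrt{m_n+1}$.

To reach $v$ itself, we add the classical bound on the approximation error, which plays no role in the proof of Theorem~\ref{thm:main}.

\begin{thm}[\citealp{tvr}]\label{thm:approx}
For $\lambda\in[0,1]$, one has $\|v-\vl\|_\mu\le\frac{1-\lambda\gamma}{1-\gamma}\|v-\Pi v\|_\mu$.
\end{thm}

\begin{cor}\label{cor:global}
On the event of Theorem~\ref{thm:main}, for all $n\ge2$ such that $\eta_n\le1$,
\[
\|v-\hvl\|_\mu\le\frac{1-\lambda\gamma}{1-\gamma}\|v-\Pi v\|_\mu+V_{\max}\,\eta_n.
\]
\end{cor}

\begin{remark}
The leading term of the original bound grows with $\lambda$ through the truncation length $m_n$, and this was interpreted as a trade-off between estimation and approximation. The bound of Corollary~\ref{cor:global} is always smallest at $\lambda=1$. As it is a worst-case bound, this does not contradict the simulations of \citet{ts14}, where smaller values of $\lambda$ do better on short trajectories.
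\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first establish a concentration inequality for sums of temporal differences weighted by the trace. We then apply it to the columns of $\hat A$ and to $\hat b-\hat A\theta$.

\subsection{Concentration inequality for trace-based estimates}

We use the following standard form of the inequality of \citet{hoeffding} and \citet{azuma}; see \citet[Lemma~A.7]{cbl}.

\begin{lemma}[Azuma--Hoeffding]\label{lem:azuma}
Let $(\G_k)_{0\le k\le\ell}$ be a filtration, and let $\xi_k$ be $\G_k$-measurable with values in $[-c,c]$ for $1\le k\le\ell$. For every $t>0$, with probability at least $1-2e^{-t}$,
\[
\Big|\sum_{k=1}^\ell\big(\xi_k-\E[\xi_k\mid\G_{k-1}]\big)\Big|\le c\sqrt{2\ell t}.
\]
\end{lemma}

Since the chain is stationary, we may extend it to all times $i\in\mathbb Z$; the traces still start at time $1$. Let $\F_i=\sigma(X_k:k\le i)$. For integers $N,q\ge1$, put
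\[
\tau(x)=\frac12\sum_{y\in\X}|P^q(x,y)-\mu(y)|,\qquad W=\sum_{i=1}^N\tau(X_{i+1-q}).
\]
Keeping only $t=1$ and the events $H\in\sigma(X_{1+q})$ in the definition of $\beta_q$ gives $\E[\tau(X_1)]\le\beta_q$. By stationarity and Markov's inequality,
\begin{equation}\label{eq:W}
\P(W>1)\le N\beta_q.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $u,s:\X\to\R$ satisfy $\|u\|_\infty\le B$ and $\|s\|_\infty\le(1-\gamma)B$. Define
\[
\Delta_i=s(X_i)+\gamma u(X_{i+1})-u(X_i),\qquad g=Qs+Mu-u,\qquad C=\frac{2LB}{1-\rho}.
\]
For every $t>0$, with probability at least $1-2dqe^{-t}$,
\[
\Big\|\sum_{i=1}^Nz_i\Delta_i-N\,\Phi^TD_\mu g\Big\|_\infty\le2C\big(1+W+\sqrt{2qNt}\big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:norms}, $\|u+g\|_\infty\le\alpha B+(1-\alpha)B=B$. Thus $\|g\|_\infty\le2B$, and $w=u+\lambda g$, a convex combination of $u$ and $u+g$, satisfies $\|w\|_\infty\le B$.

\emph{Telescoping.} We have $(\Id-\rho P)g=s-(\Id-\gamma P)u$, that is, $g=s-u+\gamma Pw$. Therefore $\Delta_i+\rho g(X_{i+1})-g(X_i)=\gamma[w(X_{i+1})-Pw(X_i)]$. Multiplying by $z_i$ and using the recursion in \eqref{eq:trace}, we get
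\begin{equation}\label{eq:key}
\begin{split}
Y_i&:=z_i\Delta_i+z_{i+1}g(X_{i+1})-z_ig(X_i)\\
&\phantom{:}=\phi(X_{i+1})g(X_{i+1})+\gamma z_i\big[w(X_{i+1})-Pw(X_i)\big].
\end{split}
\end{equation}
As $\|z_ig(X_i)\|_\infty\le C$, the first line shows that $\|\sum_{i=1}^N(z_i\Delta_i-Y_i)\|_\infty\le2C$. The second line shows that $\|Y_i\|_\infty\le2C$.

\emph{Conditioning.} The last term of \eqref{eq:key} has zero mean given $\F_i$, hence also given $\F_{i+1-q}\subseteq\F_i$. So the trace is absent from
\[
\overline Y_i:=\E[Y_i\mid\F_{i+1-q}]=\sum_yP^q(X_{i+1-q},y)\,\phi(y)g(y).
\]
Since $\Phi^TD_\mu g=\sum_y\mu(y)\phi(y)g(y)$ and $\|\phi(y)g(y)\|_\infty\le C$, we get $\|\sum_{i=1}^N(\overline Y_i-\Phi^TD_\mu g)\|_\infty\le2CW$.

\emph{Concentration.} Split $\{1,\dots,N\}$ into its residue classes modulo $q$. The vector $Y_i$ is $\F_{i+1}$-measurable, and along a class the $\sigma$-field preceding $\F_{i+1}$ is $\F_{i+1-q}$. Lemma~\ref{lem:azuma} thus applies to each coordinate in each class, with $c=2C$. With probability at least $1-2dqe^{-t}$, every class $J$ satisfies $\|\sum_{i\in J}(Y_i-\overline Y_i)\|_\infty\le2C\sqrt{2|J|t}$. By the Cauchy--Schwarz inequality $\sum_J\sqrt{|J|}\le\sqrt{qN}$, so that $\|\sum_{i=1}^N(Y_i-\overline Y_i)\|_\infty\le2C\sqrt{2qNt}$.

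Adding the bounds on the three sums proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $K=L\sqrt{d/\nu}$. Because $\nu\le\|\phi_1\|_\mu^2\le L^2$, we have $K^2\ge d\ge1$.

\begin{lemma}\label{lem:alg}
For all $a\in\R^d$,
\[
\|\Phi a\|_\infty\le L\|a\|_1\le K\|\Phi a\|_\mu\qquad\text{and}\qquad a^TAa\ge\alpha\|\Phi a\|_\mu^2.
\]
Moreover, $A$ is invertible and $\|\Phi\theta\|_\infty\le KV_{\max}$.
\end{lemma}

\begin{proof}
The first claim follows from $\|\phi_j\|_\infty\le L$, $\|a\|_1\le\sqrt d\|a\|_2$ and $\nu\|a\|_2^2\le\|\Phi a\|_\mu^2$. By \eqref{eq:norms},
\[
a^TAa\ge\|\Phi a\|_\mu^2-\|\Phi a\|_\mu\|M\Phi a\|_\mu\ge\alpha\|\Phi a\|_\mu^2,
\]
so $A$ is invertible. Finally, $\alpha\|\Phi\theta\|_\mu^2\le\theta^Tb\le\|\Phi\theta\|_\mu\|Qr\|_\mu\le\alpha V_{\max}\|\Phi\theta\|_\mu$. Hence $\|\Phi\theta\|_\mu\le V_{\max}$, and we apply the first claim to $\theta$.
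\end{proof}

\paragraph{Controlling $\hat A-A$ and $\hat b-\hat A\theta$.}
Fix $n\ge2$ with $\eta_n\le1$. Write $N=n-1$, $\Lambda=\Lambda(N,\delta)\ge1$ and $I=I(N,\delta)$, and choose
\[
q=\big\lceil(\Lambda/b_0)^{1/\kappa}\big\rceil,\qquad t=\tfrac32\Lambda.
\]
Then $\beta_q\le\overline\beta e^{-\Lambda}$, and $16q\Lambda\le I$ because $\lceil y\rceil\le2\max\{y,1\}$. The condition $\eta_n\le1$ gives $N\ge16K^4I\ge256d^2q$.

We apply Lemma~\ref{lem:conc} to $d+1$ deterministic triples $(u,s,B)$.
\begin{itemize}
\item For $(\phi_j,0,L)$, the vector $\frac1N\sum_iz_i\Delta_i-\Phi^TD_\mu g$ is the $j$-th column of $A-\hat A$.
\item For $(\Phi\theta,r,KV_{\max})$, it is $(\hat b-\hat A\theta)-(b-A\theta)=\hat b-\hat A\theta$. This triple is admissible by Lemma~\ref{lem:alg} and because $K\ge1$.
\end{itemize}
Let $E_n$ be the event that these $d+1$ bounds hold and that $W\le1$. From \eqref{eq:W} and $2d(d+1)q\le N\le e^{\Lambda/2}$,
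\begin{equation}\label{eq:prob}
\P(E_n^c)\le2d(d+1)q\,e^{-3\Lambda/2}+N\overline\beta e^{-\Lambda}\le(1+N\overline\beta)e^{-\Lambda}\le\frac{\delta}{4N^2}.
\end{equation}
On $E_n$, the bound of Lemma~\ref{lem:conc} is at most $2C(2+\sqrt{3qN\Lambda})\le4C\sqrt{qN\Lambda}\le C\sqrt{NI}$, where we used $\sqrt{qN\Lambda}\ge16$. Dividing by $N$ yields
\[
\max_{j,k}|(\hat A-A)_{jk}|\le\frac{2L^2}{1-\rho}\sqrt{\frac IN},\qquad
\|\hat b-\hat A\theta\|_\infty\le\frac{2LKV_{\max}}{1-\rho}\sqrt{\frac IN}.
\]

\paragraph{Conclusion of the proof.}
Observe that $\frac{2K^2}{1-\rho}\sqrt{I/N}=\frac{\alpha\eta_n}2$. Since $L\|a\|_1\le K\|\Phi a\|_\mu$, on $E_n$ we have, for all $a\in\R^d$,
\[
|a^T(\hat A-A)a|\le\frac{\alpha\eta_n}2\|\Phi a\|_\mu^2,\qquad
|a^T(\hat b-\hat A\theta)|\le\frac{\alpha\eta_n}2V_{\max}\|\Phi a\|_\mu.
\]
With Lemma~\ref{lem:alg} and $\eta_n\le1$, the first inequality gives $a^T\hat Aa\ge\frac\alpha2\|\Phi a\|_\mu^2$, so $\hat A$ is invertible. Taking $a=\hat\theta-\theta$,
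\[
\frac\alpha2\|\Phi a\|_\mu^2\le a^T\hat Aa=a^T(\hat b-\hat A\theta)\le\frac{\alpha\eta_n}2V_{\max}\|\Phi a\|_\mu,
\]
whence $\|\hvl-\vl\|_\mu\le V_{\max}\eta_n$. By \eqref{eq:prob}, the events $E_n$ with $\eta_n\le1$ all hold outside a set of probability at most $\sum_{N\ge1}\delta/(4N^2)<\delta$. \qed

\section{Conclusion and future work}\label{sec:conclusion}

We have recovered the theorem of \citet{ts14}, with a bound that no longer depends on $\lambda$. Identity~\eqref{eq:key} replaces the truncation of the trace, the mixing analysis of sliding windows, and the separate estimates of the biases of $\hat A$ and $\hat b$. It costs nothing as $\lambda$ grows, because $u\mapsto Qs+Mu$ maps the ball $\{\|u\|_\infty\le B\}$ into itself. The remaining steps need no independent blocks, no vector concentration inequality and no expansion of $\hat A^{-1}$.

We bounded both terms in the second line of \eqref{eq:key} by their worst case. For $u=\vl$ and $s=r$, the first one involves the Bellman residual $T^\lambda u-u$, and only that term is affected by mixing. Tracking the two variances separately might give instance-dependent guidance on the choice of $\lambda$, like that of \citet{mou} and \citet{duan}, under $\beta$-mixing alone.

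\end{document}
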